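# A SHARP KANTOROVICH-TYPE THEOREM FOR NEWTON'S METHOD UNDER CENTER CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Argyros obtained the conclusions of Kantorovich's theorem with the constant $k=\max\{c,b+2ad\}$, provided $2ka\le1$. Here $a$ bounds the first Newton step, $b$ bounds the normalized second derivative at the starting point, and $c$, $d$ are center-Lipschitz constants of the first two derivatives. We determine the least function of $b$, $c$ and $ad$ that can serve as $k$. For $c\ge b+ad/2$ it equals $\max\{c,\sqrt{(b+ad)(b+ad/3)}\}$. If $c>b+ad$, no other dependence on $a$ can bring the constant in the error estimates below $9\sqrt3/16=0.974\ldots$ times this square root. The square root is a case of a formula for operators whose second derivative is bounded by a continuous nondecreasing function $L$ of the distance to the starting point. That formula is valid for all translates and multiples of $L$ exactly when $L^{-1/3}$ is convex.

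2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.
*Key words and phrases*: Newton's method, Kantorovich theorem, quadratic majorant, center-Hölder condition, best constant.

**1. Introduction.** Let $X$, $Y$ be nonzero Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be twice Fréchet differentiable. We study the solution of

$$F(x)=0 \tag{1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0), \tag{2}$$

started at a point $x_0\in D$ where $\Gamma=F'(x_0)^{-1}$ exists. Open and closed balls are denoted by $U(x_0,r)$ and $\overline U(x_0,r)$.

For $a,k>0$ with $2ka\le1$ put

$$p(t)=\frac k2t^2-t+a,\qquad t_0=0,\qquad t_{n+1}=t_n-\frac{p(t_n)}{p'(t_n)}. \tag{3}$$

Let $r_1\le r_2$ be the roots of $p$, and let $\rho=r_1/r_2$. It is classical ([5], [8]) that $t_n$ increases strictly to $r_1\le2a$, and that

$$r_1-t_n=\rho^{2^n}(r_2-t_n),\qquad ka=\frac{2\rho}{(1+\rho)^2}. \tag{4}$$

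Kantorovich's theorem has two conclusions.

**(P1)** The sequence (2) is well defined and converges to a solution $x^*$ of (1), with
$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le r_1-t_n\qquad(n\ge0).$$

**(P2)** Equation (1) has at most one solution in $D\cap(\overline U(x_0,r_1)\cup U(x_0,r_2))$.

In that theorem $a$ bounds the first step and $k$ is a Lipschitz constant of $\Gamma F'$. Argyros used instead the following data, all measured from $x_0$.

CONDITION A (Argyros [1]). There are $a,c,d>0$, $0\le b\le c$ and $0<q\le1$ such that, for all $x\in D$,

$$\|\Gamma F(x_0)\|\le a,\qquad \|\Gamma[F'(x)-F'(x_0)]\|\le c\|x-x_0\|, \tag{5}$$

$$\|\Gamma F''(x_0)\|\le b,\qquad \|\Gamma[F''(x)-F''(x_0)]\|\le d\|x-x_0\|^q. \tag{6}$$

The restriction $b\le c$ costs nothing, because (5) gives $\|\Gamma F''(x_0)\|\le c$. For $q=1$ and $U(x_0,1/c)\subseteq D$, Theorem 2.3 of [1] gives (P1) and (P2) when $2ka\le1$, where

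$$k=\max\{c,\,b+2ad\}. \tag{7}$$

Its proof needs $k\ge b+dr_1$, so that $k$ bounds $\Gamma F''$ on the whole ball $\overline U(x_0,r_1)$.

Other work on such hypotheses changes the majorant. Huang [7] and Gutiérrez [6] use the cubic $a-t+bt^2/2+dt^3/6$. General majorant functions are treated by Zabrejko and Nguen [11], Wang [9], and Ezquerro, González and Hernández [4]. Argyros and Hilout [2], [3] use recursively defined majorizing sequences. These methods can give smaller bounds than (P1), and weaker criteria for convergence alone. To our knowledge they leave open which constants $k$ are permitted in the explicit statements (P1) and (P2).

EXAMPLE 1.1. Let $X=Y=D=\mathbb R$, $x_0=0$ and
$$F(x)=x-1+\tfrac1{16}\sin2x-\tfrac18x\cos2x.$$
Then $F'(x)=1+\frac14x\sin2x$, which is not Lipschitz on $D$. Condition A holds with $q=a=d=1$, $b=0$, $c=1/4$. Formula (7) gives $2ka=4$, and the cubic $1-t+t^3/6$ has no positive root. We shall see that (P1) and (P2) hold all the same, with $k=\sqrt{11/48}<1/2$.

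Fix $q$ and write $e=da^q$. Consider positive functions $k(b,c,e)$ defined for $0\le b\le c$ and $c,e>0$. We call such a function *admissible* if Condition A, together with $2ka\le1$ and $\overline U(x_0,r_1)\subseteq D$, always implies (P1) and (P2). Put

$$m=2\int_0^1\min\Big\{cs,\ bs+\frac{es^{1+q}}{1+q}\Big\}\,ds,\qquad G=\sqrt{(b+e)m}. \tag{8}$$

For $q=1$ we have $e=ad$ and

$$m=\begin{cases}b+e/3&\text{if }c\ge b+e/2,\\[2pt] c-\dfrac{4(c-b)^3}{3e^2}&\text{if }c\le b+e/2.\end{cases} \tag{9}$$

THEOREM 1.2. *A function $k(b,c,e)$ is admissible if and only if $k(b,c,e)\ge\max\{c,G\}$ at every point of its domain.*

Note that $G<b+e$. Thus the constant in (P1) can be smaller than the bound which (6) gives for $\Gamma F''$ at distance $a$ from $x_0$.

We prove sufficiency in Section 2, in the following more general setting.

CONDITION B. The inequalities (5) hold, where $c=\infty$ is allowed and means that the second one is dropped. Moreover $D\subseteq U(x_0,R)$ with $a<R\le\infty$, and

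$$\|\Gamma F''(x)\|\le L(\|x-x_0\|)\qquad(x\in D), \tag{10}$$

where $L$ is continuous and nondecreasing on $[0,R)$ and positive on $(0,R)$.

Under Condition B we set

$$\omega(t)=\min\Big\{ct,\int_0^tL(s)\,ds\Big\},\qquad \beta=\int_0^a\omega(t)\,dt,\qquad G=\frac{\sqrt{2\beta L(a)}}a. \tag{11}$$

Condition A implies Condition B with $L(t)=b+dt^q$. In that case $2\beta/a^2=m$, so the two definitions of $G$ agree.

Section 3 contains three lower bounds. The first completes the proof of Theorem 1.2. The second shows that our hypothesis on $L$ cannot be weakened within classes closed under translates and multiples. The third limits what can be gained when $k$ may depend on $a$ in any way.

**2. Convergence analysis.** We begin with two lemmas on real functions. For $\kappa\ge0$ write $\ell(t)=1-\kappa(t-a)$.

LEMMA 2.1. *Let $L$ be as in Condition B, with $L^{-1/3}$ convex on $(0,R)$. Then there is $\kappa\ge0$ such that*

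$$L(t)\le L(a)\,\ell(t)^{-3}\qquad\text{whenever }0\le t<R,\ \ell(t)>0, \tag{12}$$

*and*

$$\omega(a)+\kappa\beta\le aG. \tag{13}$$

Proof. The nonincreasing convex function $L^{-1/3}$ has a supporting line $L(a)^{-1/3}\ell(t)$ at $a$, with $\kappa\ge0$. This gives (12).

The function $\omega$ is Lipschitz on $[0,a]$. For almost every $t$, either $\omega'(t)=L(t)$, or $\omega'(t)=c$ and $ct\le\int_0^tL\le tL(t)$. Hence $\omega'\le L$ almost everywhere. On $[0,a]$, where $\ell\ge1$, put
$$\phi(t)=\int_0^t\omega(s)\,ds,\qquad P=\ell\omega+\kappa\phi\ge0.$$
Then $(\phi/\ell)'=P\ell^{-2}$, and $P'=\ell\omega'\le L(a)\ell^{-2}$ almost everywhere. Therefore

$$(P^2)'\le2L(a)\,(\phi/\ell)'. \tag{14}$$

Since $P(0)=\phi(0)=0$, integration gives $P(a)^2\le2L(a)\beta$, which is (13). ∎

The next lemma is a form of the known fact that Newton's iteration for a majorant of Smale's type can be solved explicitly ([9], [10]).

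LEMMA 2.2. *Let $2ka\le1$, $\kappa\ge0$ and $0<\lambda\le1$. For $t\ge a$ define*
$$v(t)=1+\kappa\lambda(t-a),\qquad \chi(t)=a+\frac{\lambda(t-a)}{v(t)},$$
*and, where $\ell(t)>0$,*

$$g(t)=\lambda\,\ell(t)\,p\Big(a+\frac{t-a}{\lambda\ell(t)}\Big). \tag{15}$$

*Then*

$$g(a)=\frac{\lambda ka^2}2,\qquad g'(a)=ka-1-\kappa g(a),\qquad g''=\frac k\lambda\,\ell^{-3}. \tag{16}$$

*The numbers $\tau_n=\chi(t_n)$, $n\ge1$, satisfy $\tau_1=a$, $\ell(\tau_n)>0$, $g'(\tau_n)<0$, $0<g(\tau_n)\le p(t_n)$ and*

$$-\frac{g(\tau_n)}{g'(\tau_n)}=\tau_{n+1}-\tau_n\le t_{n+1}-t_n. \tag{17}$$

Proof. Expanding $p$ about $a$ gives
$$g(t)=\frac{\lambda ka^2}2\ell(t)-(1-ka)(t-a)+\frac{k(t-a)^2}{2\lambda\ell(t)},$$
and (16) follows. Since $\ell\circ\chi=1/v$ and $\chi'=\lambda/v^2$, we have

$$g\circ\chi=\lambda p/v,\qquad g'\circ\chi=vp'-\kappa\lambda p. \tag{18}$$

Now $p(t_n)=-p'(t_n)(t_{n+1}-t_n)$, so $g'(\tau_n)=p'(t_n)v(t_{n+1})<0$. Consequently
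$$-\frac{g(\tau_n)}{g'(\tau_n)}=\frac{\lambda(t_{n+1}-t_n)}{v(t_n)v(t_{n+1})}=\chi(t_{n+1})-\chi(t_n).$$
The remaining assertions follow from $t_1=a$ and $\lambda\le1\le v$. ∎

THEOREM 2.3. *Assume Condition B, with $L^{-1/3}$ convex on $(0,R)$. If $k\ge G$, $2ka\le1$ and $\overline U(x_0,r_1)\subseteq D$, then* (P1) *holds. If in addition $k\ge c$, then* (P2) *holds.*

Proof. Replacing $F$ by $\Gamma F$, we may assume $F'(x_0)=I$. Take $\kappa$ from Lemma 2.1 and put

$$\lambda=\frac{2\beta}{ka^2}. \tag{19}$$

Since $L$ is nondecreasing, $2\beta/a^2\le L(a)$. Hence $2\beta/a^2\le G\le k$, and $\lambda\le1$. Also $k/\lambda\ge G^2a^2/(2\beta)=L(a)$. By (12), (13) and (16),

$$g(a)=\beta,\qquad 1+g'(a)\ge\omega(a),\qquad g''\ge L, \tag{20}$$

the last inequality holding wherever both sides are defined. By (17), $\tau_n\le t_n<r_1<R$.

We show by induction that, for $n\ge1$,

$$\|x_n-x_0\|\le\tau_n,\qquad \|F'(x_n)-I\|\le1+g'(\tau_n),\qquad \|F(x_n)\|\le g(\tau_n). \tag{21}$$

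Conditions (5) and (10) give $\|F'(x)-I\|\le\omega(\|x-x_0\|)$ on $D$. As in [2], the first residual needs only this center estimate:
$$\|F(x_1)\|=\Big\|\int_0^1[F'(x_0+s(x_1-x_0))-I](x_1-x_0)\,ds\Big\|\le\beta.$$
Thus (21) holds for $n=1$, by (20).

Assume (21) for some $n$, and put $\delta=\tau_{n+1}-\tau_n$. By the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}\|\le-1/g'(\tau_n)$. So $\|x_{n+1}-x_n\|\le\delta$. For $0\le s\le1$ the point $z_s=x_n+s(x_{n+1}-x_n)$ satisfies $\|z_s-x_0\|\le\tau_n+s\delta$. It therefore lies in $D$, and $\|F''(z_s)\|\le g''(\tau_n+s\delta)$. The mean value inequality yields
$$\|F'(z_s)-F'(x_n)\|\le g'(\tau_n+s\delta)-g'(\tau_n).$$
Taking $s=1$ proves the first two inequalities of (21) for $n+1$. Integrating in $s$ proves the third:
$$\|F(x_{n+1})\|\le g(\tau_{n+1})-g(\tau_n)-g'(\tau_n)\delta=g(\tau_{n+1}).$$

By (17) we now have $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n\ge0$. So $x_n$ converges to some $x^*\in\overline U(x_0,r_1)$, with $\|x^*-x_n\|\le r_1-t_n$. Since $\|F(x_n)\|\le p(t_n)\to0$, (P1) follows.

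Uniqueness follows from the classical argument [8]. Let $k\ge c$ and $T(x)=x-F(x)$. On $D$ we have
$$\|T'(x)\|\le k\|x-x_0\|,\qquad \|T(x)-x_0\|\le a+\tfrac k2\|x-x_0\|^2.$$
Every solution $y$ thus satisfies $p(\|y-x_0\|)\ge0$. If $y$ belongs to the set in (P2), this forces $\|y-x_0\|\le r_1$. Define $y_0=x_0$, $y_{n+1}=T(y_n)$ and $u_0=0$, $u_{n+1}=a+ku_n^2/2$, so that $u_n\uparrow r_1$. By induction $\|y_n-x_0\|\le u_n$ and $\|y-y_n\|\le r_1-u_n$, because
$$\|T(y)-T(y_n)\|\le\tfrac k2(r_1+u_n)(r_1-u_n)=r_1-u_{n+1}.$$
Hence $y=\lim y_n$, and $y$ is unique. ∎

The function $L(t)=b+dt^q$ is concave, so $L^{-1/3}$ is convex. This proves the "if" part of Theorem 1.2. In Example 1.1, formula (9) gives $m=11/48$, which proves the claim made there.

**3. Lower bounds.** In all the examples below, $X=Y=\mathbb R$ and $x_0=0$.

THEOREM 3.1. *Fix $0<q\le1$, $c,e>0$, $0\le b\le c$ and $k>0$, and define $G$ by* (8). *For every sufficiently small $a>0$ the following statements hold, with $d=e/a^q$ and $D=\mathbb R$.*

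(i) *If $k<G$, there is a function satisfying Condition A whose Newton iterates converge to a zero $x^*$, with*
$$\frac{|x^*-x_n|}{r_1-t_n}\to\infty\qquad(n\to\infty).$$

(ii) *If $k<c$, there is a function satisfying Condition A that has two zeros in $U(0,r_2)$.*

Proof. Put $\Lambda(s)=b+es^q$. Let $u\ge0$ be a continuous function on $[0,\infty)$, independent of $a$, such that

$$u(0)\le b,\qquad |u(s)-u(0)|\le es^q,\qquad \int_0^su\le cs\qquad(s\ge0). \tag{22}$$

Define

$$\Phi(s)=\int_0^s(s-t)u(t)\,dt,\qquad F(x)=a-x+a^2\Phi(|x|/a). \tag{23}$$

Then $F'(0)=-1$ and $F''(x)=u(|x|/a)$. So $F$ is convex and satisfies Condition A. We take $a$ so small that $2ka<1$ and $2ca<1$. Then $F(2a)\le-a+2ca^2<0$.

(i) Let $s_0=((1+q)(c-b)/e)^{1/q}$. Let $u_0=\Lambda$ on $[0,s_0]$ and $u_0=c$ on $(s_0,\infty)$. Then
$$b\le u_0\le\Lambda,\qquad \int_0^su_0=\min\Big\{cs,\int_0^s\Lambda\Big\}.$$
Alter $u_0$ on an interval of length $\delta$ about $1$ and, if $s_0>0$, on one about $s_0$, to obtain a continuous function $u_1$ with $b\le u_1\le\Lambda$ and $u_1(1)=b+e$. As $\delta\to0$ these intervals stay away from $0$. Hence, uniformly in $s$,
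$$\int_0^su_1\le(c+O(\delta))s,\qquad 2\int_0^1(1-t)u_1(t)\,dt=m+O(\delta).$$
Fix $\vartheta$ with $k/G<\vartheta<1$. For small $\delta$ the function $u=\vartheta u_1$ satisfies (22), and $2\Phi(1)u(1)>k^2$. Fix this $u$, and choose $0<\mu<u(1)$ with
$$k':=\sqrt{2\mu\Phi(1)}>k.$$

By convexity, the Newton iterates of (23) increase to the first zero $x^*\in(a,2a)$, and $-1\le F'(x_n)<0$. Put $\varepsilon_n=x^*-x_n$. Since $x_1=a$,
$$a^2\Phi(1)\le\varepsilon_1=a^2\Phi(x^*/a)\le2ca^2.$$
In particular $x^*/a\to1$ as $a\to0$, so $F''\ge\mu$ on $[a,x^*]$ for small $a$. Taylor's formula then gives $\varepsilon_{n+1}\ge\mu\varepsilon_n^2/2$ for $n\ge1$. Therefore

$$\frac\mu2\varepsilon_n\ge\Big(\frac\mu2a^2\Phi(1)\Big)^{2^{n-1}}=\Big(\frac{k'a}2\Big)^{2^n}\qquad(n\ge1). \tag{24}$$

On the other hand, (4) gives $r_1-t_n\le r_2\rho^{2^n}$, and $\rho\sim ka/2$ as $a\to0$. For small $a$ we have $\rho<k'a/2$, and (i) follows.

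(ii) Take $u=\min\{\Lambda,c\}$. It satisfies (22), and $\Phi(s)/s^2\to c/2$ as $s\to\infty$. Fix $x$ with $2/c<x<2/k$. As $a\to0$,
$$F(x)\to-x+cx^2/2>0,\qquad r_2\to2/k.$$
For small $a$ we thus have $2a<x<r_2$ and $F(0)>0$, $F(2a)<0$, $F(x)>0$. ∎

This completes the proof of Theorem 1.2.

For the next two results we use the function

$$f_L(x)=a-x+\int_0^{|x|}(|x|-t)L(t)\,dt, \tag{25}$$

which satisfies Condition B with $c=\infty$ on $U(0,R)$.

Moving the starting point replaces $L$ by a function of the form $\nu L(z+\cdot)$, with $\nu,z>0$. This operation preserves convexity of $L^{-1/3}$. We show that no larger class closed under it can be allowed in Theorem 2.3.

THEOREM 3.2. *Let $L$ be continuous and nondecreasing on $[0,R)$ and positive on $(0,R)$, and suppose $L^{-1/3}$ is not convex on $(0,R)$. Then there are $a,z,\nu>0$ with $z+2a<R$ such that, for $\widetilde L=\nu L(z+\cdot)$ and $c=\infty$, we have $2Ga=1$, but $f_{\widetilde L}$ has no zero.*

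Proof. Put $\psi=L^{-1/3}$. On some compact subinterval of $(0,R)$, the difference between $\psi$ and its chord has a positive maximum. After adding $\varepsilon t^2$ with $\varepsilon>0$ small, the maximum is still attained at an interior point $w$. So for some real $\kappa$ and all $t$ near $w$,
$$\psi(t)\le\psi(w)(1-\kappa(t-w))-\varepsilon(t-w)^2.$$
Since $\psi$ is nonincreasing, $\kappa>0$. Choose $a$ so that $[w-a,w+a]\subset(0,R)$ and the inequality holds on this interval. Put $z=w-a$. The number $G$ formed from $\widetilde L$ is proportional to $\nu$, so we can choose $\nu$ with $2Ga=1$. On $[0,2a]$ we have $\ell>0$ and

$$\widetilde L(t)>\widetilde L(a)\,\ell(t)^{-3}\qquad(t\ne a). \tag{26}$$

Now $\omega'=\widetilde L$, so (26) reverses the inequality (14), strictly on $(0,a)$. Hence $\omega(a)+\kappa\beta>aG$.

Take $k=G$ and define $\lambda$ by (19). As before $\lambda\le1$, and now $k/\lambda=\widetilde L(a)$. Write $f=f_{\widetilde L}$, and let $g$ be given by (15). By (16) and (26),
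$$f(a)=g(a),\qquad f'(a)>g'(a),\qquad f''\ge g''\ \text{ on }[a,2a].$$
Thus $f>g$ and $f'>g'$ on $(a,2a]$. Since $2ka=1$, the polynomial $p$ is nonnegative and has a double root at $2a$. So $g\ge0$, and (18) gives $g'(\xi)=0$ at $\xi=\chi(2a)\in(a,2a]$.

It follows that $f>0$ on $(a,\xi]$ and $f'(\xi)>0$. By convexity $f>0$ to the right of $\xi$. For $x\le a$, positivity is clear from (25). ∎

Theorem 3.1 lets $a$ tend to zero. The last lower bound holds for each fixed $a$.

THEOREM 3.3. *Let $L$ be as in Condition B, with $R=c=\infty$, and suppose $L$ is concave. If $2ka\le1$ and* (P1) *holds for $F=f_L$, then*
$$k\ge\frac{2+\sqrt3}4\,G.$$
*If $L(t)=b+dt$, then*
$$k\ge\frac{9\sqrt3}{16}\,G.$$
*Neither numerical factor can be increased.*

Proof. Rescaling $x$ replaces $L(t)$ by $aL(at)$ and multiplies $k$ and $G$ by $a$. We may therefore assume $a=1$. Write $f=f_L$ and
$$\Phi(t)=\int_0^t(t-s)L(s)\,ds,\qquad m=2\Phi(1),\qquad M=\Phi'(1),$$
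$$J=J(L)=\inf_{t>1}\frac{\Phi(t)}{2(t-1)}.$$
Then $G^2=mL(1)$. Since $sL(1)\le L(s)\le L(1)$ on $[0,1]$, we have $m\le G\le\sqrt3\,m$. We shall prove $k\ge J$ and then estimate $J/G$.

*Step 1: first bounds on $J$.* For $y\ge0$,

$$\Phi(1+y)=\frac m2+My+\Psi(y),\qquad \Psi(y)=\int_0^y(y-s)L(1+s)\,ds\ge\frac{L(1)y^2}2. \tag{27}$$

This gives $2J\ge M+G$. Theorem 2.3, applied to $L/(2G)$ with the constant $1/2$, shows that $1-t+\Phi(t)/(2G)$ has a zero $t>1$. So $J\le G$. Since $f$ has a zero, also $J\le1/2$. Thus

$$\frac{M+G}2\le J\le\min\Big\{G,\frac12\Big\}. \tag{28}$$

*Step 2: one Newton step.* The iterates $x_n$ increase strictly. Put $s_n=x_{n+1}-x_n$. For $t\ge0$ the function $f(x_n+s_nt)/f(x_n)$ is again of the form (25) with $a=1$, and it has a zero. Its second derivative is the concave function
$$L_n(t)=\frac{s_nL(x_n+s_nt)}{|f'(x_n)|}.$$
Let $m_n,M_n,G_n,J_n$ be the corresponding quantities. We claim that

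$$J_{n+1}\ge\frac{J_n^2}{2(1-J_n)^2}. \tag{29}$$

Newton's method commutes with these rescalings, so it suffices to take $n=0$. For $z\ge0$ let $H(z)$ be the value of the functional $J$ at the function $t\mapsto L(1+zt)$. Then $H$ is concave, being an infimum of concave functions of $z$. Moreover

$$H(0)=L(1),\qquad s_1=\frac m{2(1-M)},\qquad J_1=\frac{mH(s_1)}{2(1-M)^2}. \tag{30}$$

Put $w=2J-M$ and $z_1=m/(2w)$. By (28), $0<w\le1-M$, so $s_1\le z_1$. The definition of $J$ and (27) give $\Psi(y)\ge w(y-z_1)$. Hence
$$H(z_1)=\inf_{t>1}\frac{\Psi(z_1t)}{2z_1^2(t-1)}\ge\frac w{2z_1}=\frac{w^2}m.$$
Consider the inequality

$$\sqrt{mH(z)}\ge\frac J{1-2z(J-M)/m}. \tag{31}$$

At $z=0$ it reads $G\ge J$. At $z=z_1$ the denominator equals $J/w>0$ and the right side equals $w$. So (31) holds at both ends of $[0,z_1]$. Its left side is concave and its right side is convex there, so it holds throughout. At $z=s_1$ the right side equals $J(1-M)/(1-J)$. With (30), this proves (29).

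*Step 3: $k\ge J$.* We have $s_{n+1}/s_n=m_n/(2(1-M_n))$. By (28) for $L_n$, and since $m_n\le G_n\le\sqrt3\,m_n$,

$$\frac{J_n}4\le\frac{s_{n+1}}{s_n}\le\frac12. \tag{32}$$

Write $J=2\sigma/(1+\sigma)^2$ with $0<\sigma\le1$. Iterating (29) gives
$$J_n\ge\frac{2\sigma^{2^n}}{(1+\sigma^{2^n})^2}\ge\frac{\sigma^{2^n}}2.$$
By (32), $s_n\ge8^{-n}\sigma^{2^n-1}$. But (P1) and (4) give $s_n\le r_2\rho^{2^n}$. Taking $2^n$-th roots and letting $n\to\infty$, we get $\sigma\le\rho$. By (4), this means $J\le k$.

*Step 4: the ratio $J/G$.* The expression
$$4M-3m-L(1)=\int_0^1(6s-2)L(s)\,ds-L(1)$$
vanishes for affine $L$. Subtract from $L$ the affine function that agrees with it at $1/3$ and $1$. By concavity, the product of the difference with $6s-2$ is nonnegative on $[0,1]$. Therefore
$$M\ge\frac{3m+L(1)}4\ge\frac{\sqrt3}2G,$$
and (28) gives $J\ge(2+\sqrt3)G/4$.

For $L(t)=b+dt$, the quotient defining $J$ is $t^2(b+dt/3)/(4(t-1))$, which increases for $t\ge2$. For $1<t\le2$,
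$$b+\frac{dt}3=\frac{3-t}2\,m+\frac{t-1}2\,L(1)\ge G\sqrt{(3-t)(t-1)}.$$
Consequently
$$\frac JG\ge\min_{1<t\le2}\frac{t^2}4\sqrt{\frac{3-t}{t-1}}=\frac{9\sqrt3}{16},$$
since the derivative of the function being minimized has the sign of $(2t-3)(2-t)$.

*Step 5: sharpness.* The upper bound in (32) used only that $f$ has a zero. In that case $s_n\le2^{-n}$, so (P1) holds with $k=1/2$.

For $L(t)=8t/9$ we have $f(3/2)=0$ and $1/2=9\sqrt3\,G/16$.

For $L(t)=\nu\min\{t,1\}$ we have $M=\sqrt3\,G/2$ and equality in (27). So $J=(2+\sqrt3)G/4$, and the infimum defining $J$ is attained. If $\nu$ is chosen so that $J=1/2$, then $f$ has a zero. ∎

**4. Applications and concluding remarks**

REMARK 4.1. Suppose one keeps the linear form $k=\max\{c,\,b+\theta da^q\}$. The least admissible coefficient is
$$\theta_q=\frac12+\frac1{(1+q)(2+q)}.$$
Indeed, $m\le b+2e/((1+q)(2+q))$, so $G\le(b+e+m)/2\le b+\theta_qe$. Conversely, take $b=1$ and $c=1+e/(1+q)$. Then $G=1+\theta_qe+O(e^2)$, and $\theta_q>1/(1+q)$. If $\theta<\theta_q$, both $c$ and $b+\theta e$ are smaller than $G$ for small $e$, and Theorem 1.2 applies.

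In particular, the coefficient $2$ in (7) can be lowered to $2/3$ and no further.

REMARK 4.2. Let $q=1$ and $c>b+ad$, so that $G=\sqrt{(b+ad)(b+ad/3)}$. The function (25) with $L(t)=b+dt$ satisfies Condition A on a neighbourhood of $[-2a,2a]$. By Theorem 3.3, any $k$ that guarantees (P1) for these data is at least $9\sqrt3\,G/16$, however it depends on $a,b,c,d$. The possible gain over $G$ is less than $2.6$ per cent.

For smaller $c$ we have not determined the best constant at a fixed value of $a$. Nor do we claim that $2Ga\le1$ is necessary for convergence alone.

REMARK 4.3. The example in [1] has $a=0.23$, $b=\sqrt2$, $c=\sqrt2+1/2$ and $d=q=1$. The estimates (P1) compare as follows, with rounded values.

| constant | $k$ | $r_1$ | $\rho$ | $r_1-t_4$ |
|---|---|---|---|---|
| formula (7) | 1.914 | 0.342 | 0.486 | $3.5\cdot10^{-6}$ |
| $G$ | 1.566 | 0.301 | 0.308 | $4.5\cdot10^{-9}$ |

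By Remark 4.2, these data cannot guarantee (P1) with any $k<1.525$.

REMARK 4.4. For $c=\infty$, the criterion $2Ga\le1$ can be written as
$$8f_L(a)f_L''(a)\le1.$$
It requires no root of the majorant. For constant $L=l$ it is Kantorovich's condition $2la\le1$. For $L(t)=2\gamma/(1-\gamma t)^3$ and $\alpha=\gamma a<1$ we get $G=2\gamma/(1-\alpha)^2$, and it becomes the condition $\alpha\le3-2\sqrt2$ of Wang and Han [10]. In both classical cases $L^{-1/3}$ is affine.

REMARK 4.5. For constant $L=l$ and $c\le l$, Theorem 2.3 gives (P1) and (P2) with $k=\sqrt{cl}$. Criteria weaker than $2a\sqrt{cl}\le1$ are known for convergence alone [2]. However, when $c<l$, no smaller constant depending only on $c$ and $l$ can be used in (P1). To see this, apply Theorem 3.1(i) with $b=c$ and $e=l-c$, choosing $u_1\le l$ in its proof.
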